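# When Initial Wealth Hurts: Exact Sharpe Ratio Thresholds for Mean-Variance Selection with Uncertain Exit and Serially Correlated Returns

Claude

*Autonomous unpublished manuscript*

In the multi-period mean-variance model of Zhang and Li (2012), returns are serially correlated and the exit time is random and independent of the market. One coefficient, $\lambda_0$, decides in which direction initial wealth moves the optimal expected wealth. It is positive if returns are independent or the exit time is fixed. We show that it can be negative in an arbitrage-free market, and that every mean-variance investor then prefers to start with nothing. For deterministic nonnegative interest rates, we prove that $\lambda_0>0$ if the multi-period conditional Sharpe ratios are at most $\sqrt3$. The same holds if the one-period conditional Sharpe ratios have bounds $s_t$ with $\prod_t(1+s_t^2)\le\varphi^5$, where $\varphi$ is the golden ratio. Examples with large accumulated interest show that both constants are best possible. For given rates, one-period bounds, and an exit law with two dates, we compute the exact infimum of a normalized $\lambda_0$. Negative values also occur with Gaussian AR(1) returns, for suitable parameters and exit laws.

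## 1. Introduction

Li and Ng [1] solved the multi-period version of the problem of Markowitz [2] for independent returns and a fixed horizon. Guo and Hu [3] allowed the exit time to be random, and Xu and Li [4] allowed the returns to be serially correlated. Zhang and Li [5] combined the two features and expressed the efficient frontier through two backward recursions, $\omega_t$ and $\lambda_t$. They proved that $\omega_t$ is positive, but did not examine the sign of $\lambda_t$. Wu and Li [6] and Keykhaei [7] treated uncertain exit under regime switching, and Lv et al. [8] treated it in an incomplete continuous-time market.

The sign of $\lambda_0$ is the sign of the effect of initial wealth on optimal expected wealth. It is positive in [1, 3, 4], and one might expect the positivity theorem of [5] to extend to it. We determine how far that extension goes.

Two known phenomena are close to this question. First, mean-variance preferences are not monotone. Maccheroni et al. [9], Cui et al. [10], and Černý et al. [11] studied the gain from discarding money in favorable states. With a fixed horizon and deterministic interest, however, a sure initial amount always helps. Second, the variance-optimal martingale measure can be signed; see Schweizer [12] and Černý and Kallsen [13]. The best initial capital for hedging a positive claim can therefore be negative. Our examples use this mechanism, since $\lambda_0/\omega_0$ is the best initial capital for hedging one unit paid at exit. The general geometry of frontiers without a riskless payoff is developed by Hansen and Richard [14] and Černý et al. [15]. We know of no earlier work that decides when an independent exit time can make $\lambda_0$ negative.

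We measure a market by bounds on its Sharpe ratios, as in Cochrane and Saá-Requejo [16]. Under a multi-period bound, we find the closure of the set of all normalized pairs $(\omega_0,\lambda_0)$. Under one-period bounds, we find a necessary and sufficient condition for $\lambda_0$ to be positive in all markets, for all exit laws and all nonnegative deterministic interest rates. These results give the constants $\sqrt3$ and $\varphi^5$. The bounds hold for any finite number of assets and periods, and one risky asset suffices to show that they are sharp.

Section 2 sets up the model. Section 3 proves the bounds, and Section 4 constructs the extremal markets. Section 5 treats the AR(1) model of [5]. Section 6 gives numerical values, and Section 7 concludes.

## 2. Modeling

Let $T\ge2$, and let $(\mathcal F_t)_{0\le t\le T}$ be a filtration with $\mathcal F_0$ trivial. Write $E_t$ for conditional expectation and $E=E_0$. The riskless asset has deterministic gross returns $r_t^0\ge1$, and $B_t=\prod_{k<t}r_k^0$. The vector $R_t$ of excess returns is square integrable and $\mathcal F_{t+1}$-measurable, and $\mathrm{Cov}_t(R_t)$ is positive definite.

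The exit time $\tau\in\{1,\dots,T\}$ is independent of $\mathcal F_T$. Put $p_t=\Pr\{\tau=t\}$, with $p_0=0$ and $p_T>0$. For $\omega>0$, the investor solves

$$
P(\omega):\quad \max_u\ E(x_\tau)-\omega\mathrm{Var}(x_\tau),\qquad x_{t+1}=r_t^0x_t+R_t'u_t, \tag{2.1}
$$

over adapted strategies with $E(x_\tau^2)<\infty$.

The recursions of [5] start from $\omega_T=\lambda_T=p_T$ and can be written as

$$
\begin{gathered}
a_t=E_t^{-1}(\omega_{t+1}R_tR_t')E_t(\omega_{t+1}R_t),\qquad \xi_t=1-a_t'R_t,\\
\omega_t=p_t+(r_t^0)^2E_t(\omega_{t+1}\xi_t),\qquad \lambda_t=p_t+r_t^0E_t(\lambda_{t+1}\xi_t).
\end{gathered} \tag{2.2}
$$

By [5, Sections 3–5], $\omega_t>0$, and the efficient frontier is

$$
\mathrm{Var}(x_\tau)=\frac{1-\Theta}{\Theta}\left[E(x_\tau)-\frac{\lambda_0x_0}{1-\Theta}\right]^2+\Delta x_0^2,\qquad E(x_\tau)\ge\frac{\lambda_0x_0}{1-\Theta}. \tag{2.3}
$$

Here $\Theta\in(0,1)$ does not depend on $x_0$ or $\omega$, and $\Delta=\omega_0-\lambda_0^2/(1-\Theta)\ge0$. The formula excludes the trivial case in which trading cannot change $E(x_\tau)$; in that case $\lambda_0=E(B_\tau)>0$. We use (2.3) only to interpret $\lambda_0$.

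**Proposition 2.1.** *Suppose $\lambda_0<0$. For every $\omega>0$, the optimal value and the optimal expected wealth in $P(\omega)$ are strictly decreasing in $x_0\ge0$. Every efficient strategy with $x_0>0$ is beaten by a strategy with zero initial wealth that has a larger mean and no larger variance.*

*Proof.* Maximizing along (2.3) gives the optimal mean and the optimal value

$$
\frac{\lambda_0x_0}{1-\Theta}+\frac{\Theta}{2\omega(1-\Theta)},\qquad
\frac{\lambda_0x_0}{1-\Theta}+\frac{\Theta}{4\omega(1-\Theta)}-\omega\Delta x_0^2. \tag{2.4}
$$

For the last claim, take the point with mean $E(x_\tau)-\lambda_0x_0/(1-\Theta)$ on the frontier for zero initial wealth. □

If $\lambda_0>0$, the optimal mean increases with $x_0$, and so does the optimal value for small $x_0$. The value may still decrease for large $x_0$.

*Remark 2.2.* Both features of the model are needed for $\lambda_0<0$. If $\tau=T$, then $\lambda_0=\omega_0/B_T>0$. If each $R_t$ is independent of $\mathcal F_t$, then $\omega_t$ and $\lambda_t$ are deterministic and $E(\xi_t)=E(\xi_t^2)>0$, so again $\lambda_0>0$.

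*Remark 2.3.* The auxiliary problem of [5] is posed for a positive parameter, whose optimal value is $(1+2\omega\lambda_0x_0)/(1-\Theta)$. If $\lambda_0<0$, this value is negative for large $x_0$. The derivation in [5] is unaffected once all real values of the parameter are allowed.

To state our assumptions, define

$$
L_T=1,\qquad L_t=\min_aE_t\left[L_{t+1}(1-a'R_t)^2\right]. \tag{2.5}
$$

This is the opportunity process of [13]. The largest squared conditional Sharpe ratio obtainable by trading from $t$ to $T$ is $1/L_t-1$. We use one of two assumptions, with constants $S>0$ and $s_t\ge0$.

**(A)** The multi-period Sharpe ratios are at most $S$. That is, $L_t\ge\alpha^{-2}$ for all $t$, where $\alpha=\sqrt{1+S^2}$.

**(B)** The one-period Sharpe ratios are at most $s_t$. That is, $\min_aE_t(1-a'R_t)^2\ge(1+s_t^2)^{-1}$ for all $t<T$.

Under (B), put

$$
G_t=\prod_{k=0}^{t-1}(1+s_k^2),\qquad H_t=\prod_{k=t}^{T-1}(1+s_k^2). \tag{2.6}
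$$

Assumption (B) gives $E_k(x-u'R_k)^2\ge x^2/(1+s_k^2)$ for all $\mathcal F_k$-measurable $x$ and $u$. Iterating, we obtain

$$
L_t\ge\frac1{H_t},\qquad E(1-Y)^2\ge\frac1{G_t}\quad\text{for every gain }Y=\sum_{k<t}u_k'R_k. \tag{2.7}
$$

## 3. Bounds on the Coefficient $\lambda_0$

We use the notation

$$
w_t=p_tB_t^2,\quad W_t=\sum_{k>t}w_k,\quad \Omega_t=B_t^2\omega_t,\quad \Lambda_t=B_t\lambda_t,\quad X_t=\prod_{k<t}\xi_k. \tag{3.1}
$$

Note that $1-X_t$ is a gain in the sense of (2.7). The vector $a_t$ minimizes $E_t[\Omega_{t+1}(1-a'R_t)^2]$, and $E_t(\Omega_{t+1}\xi_tR_t)=0$. Hence

$$
\Omega_t=w_t+E_t(\Omega_{t+1}\xi_t^j)\quad(j=1,2),\qquad \Lambda_t=p_tB_t+E_t(\Lambda_{t+1}\xi_t). \tag{3.2}
$$

Define $\ell_t$ by $\Omega_t=w_t+W_t\ell_t$ for $t<T$, and set $\ell_T=1$. In particular, $\ell_0=\omega_0/E(B_\tau^2)$. Then

$$
\ell_t=\min_aE_t\left[\frac{w_{t+1}+W_{t+1}\ell_{t+1}}{w_{t+1}+W_{t+1}}(1-a'R_t)^2\right], \tag{3.3}
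$$

and backward induction gives

$$
L_t\le\ell_t\le1. \tag{3.4}
$$

In the next two lemmas we assume that the $\omega_t$ are bounded away from zero. By (3.4), this holds under (A) or (B). It also holds if $p_1,\dots,p_T$ are all positive.

**Lemma 3.1.** *We have $\lambda_0=\sum_tp_tB_tE(X_t)$. For $0\le t\le T$, we have $E(\ell_tX_t^2)\le\ell_0$ and*

$$
\sum_{k\le t}w_k\left[E(X_k^j)-\ell_0\right]=W_t\left[\ell_0-E(\ell_tX_t^j)\right],\qquad j=1,2. \tag{3.5}
$$

*Proof.* The $\Omega_t$ are bounded above and away from zero, so $E_t(\xi_t^2)$ is bounded by (3.2). Thus each $X_t$ is square integrable and each $\Lambda_t$ is bounded. Iterating (3.2) gives the formula for $\lambda_0$, and also

$$
W_0\ell_0=\sum_{k\le t}w_kE(X_k^j)+W_tE(\ell_tX_t^j),
$$

which is (3.5). The fraction in (3.3) is at least $\ell_{t+1}$, so $\ell_t\ge E_t(\ell_{t+1}\xi_t^2)$. Therefore $E(\ell_tX_t^2)$ is nonincreasing in $t$. □

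The next lemma reduces an arbitrary exit law to a single date.

**Lemma 3.2.** *If $c<\ell_0$ and $\lambda_0\le cE(B_\tau)$, then there is $t\in\{1,\dots,T-1\}$ such that*

$$
E(X_t)<c,\qquad E(\ell_tX_t)>\ell_0\ge E(\ell_tX_t^2). \tag{3.6}
$$

*Proof.* Put $A_t=\sum_{k\le t}w_k[E(X_k)-c]$. For any real $c$, summation by parts and (3.5) at time $T$ give

$$
\lambda_0-cE(B_\tau)=\frac{W_0(\ell_0-c)}{B_T}+\sum_{t=1}^{T-1}\left(\frac1{B_t}-\frac1{B_{t+1}}\right)A_t. \tag{3.7}
$$

The first term on the right is positive. The coefficients of the $A_t$ are nonnegative because $r_t^0\ge1$. So there is a first $t\le T-1$ with $A_t<0$. Since $A_{t-1}\ge0$, we have $E(X_t)<c$. For $j=1$, the left side of (3.5) is at most $A_t<0$, so $E(\ell_tX_t)>\ell_0$. The remaining inequality is in Lemma 3.1. □

**Theorem 3.3.** *Assume (A), and put*

$$
z=\sqrt{\frac{\omega_0}{E(B_\tau^2)}},\qquad \nu=\frac{\lambda_0}{E(B_\tau)}.
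$$

*Then*

$$
\frac1\alpha\le z\le1,\qquad |\nu-z|\le\alpha z(1-z). \tag{3.8}
$$

*If $S\le\sqrt3$, then $\lambda_0>0$.*

*Proof.* Since $z^2=\ell_0$, the bounds on $z$ follow from (3.4). For $\alpha^{-2}\le\ell\le1$, we have

$$
|1-\alpha\ell|\le(\alpha-1)\sqrt\ell,\qquad 1+\alpha\ell\le(\alpha+1)\sqrt\ell.
$$

The Cauchy–Schwarz inequality therefore gives

$$
E(X_t)\ge\alpha E(\ell_tX_t)-(\alpha-1)\sqrt{E(\ell_tX_t^2)}, \tag{3.9}
$$

$$
E(X_t)\le(\alpha+1)\sqrt{E(\ell_tX_t^2)}-\alpha E(\ell_tX_t). \tag{3.10}
$$

For the lower bound, let $c_*=z-\alpha z(1-z)$, and note that $c_*\le z^2$. At a date satisfying (3.6), inequality (3.9) gives $E(X_t)>c_*$. Hence Lemma 3.2 shows that $\nu>c$ whenever $c\le c_*$ and $c<z^2$. Letting $c$ increase to $c_*$ gives $\nu\ge c_*$. If $S\le\sqrt3$, then $c_*\ge z(2-\alpha)\ge0$. We may then take $c=0$, which gives $\lambda_0>0$.

For the upper bound, let $U=z+\alpha z(1-z)$ and suppose $\nu>U$. Apply (3.7) with $c=U\ge z^2$. There is a first $t\le T-1$ with $A_t>0$, and at that date $E(X_t)>U$. Put

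$$
M=\frac{\sum_{k\le t}w_kE(X_k)}{\sum_{k\le t}w_k}>U,\qquad \beta=\frac{\sum_{k\le t}w_k}{W_t}.
$$

By (3.5) and Jensen's inequality,

$$
E(\ell_tX_t)=z^2-\beta(M-z^2),\qquad E(\ell_tX_t^2)\le z^2-\beta(M^2-z^2).
$$

Insert these in (3.10) and use $\sqrt y\le(y+z^2)/(2z)$. We obtain

$$
E(X_t)\le U-\beta f(M),\qquad f(M)=\frac{\alpha+1}{2z}(M^2-z^2)-\alpha(M-z^2).
$$

The function $f$ is increasing on $[z,\infty)$, and $f(U)=\frac12\alpha^2(\alpha+1)z(1-z)^2\ge0$. Thus $E(X_t)\le U$, a contradiction. □

**Theorem 3.4.** *Assume (B). Then $\lambda_0>0$ provided that*

$$
\sqrt{G_t}\;\frac{H_t-1}{H_t+1}\le1,\qquad t=1,\dots,T-1. \tag{3.11}
$$

*Condition (3.11) holds if $\prod_{t<T}(1+s_t^2)\le\varphi^5\approx11.09$, where $\varphi=(1+\sqrt5)/2$.*

*Proof.* Suppose $\lambda_0\le0$. Take $t$ from Lemma 3.2 with $c=0$, and write $Y=1-X_t$ and $H=H_t$. Then $E(Y)>1$ and $E[\ell_tY(1-Y)]>0$.

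We use a pointwise form of the Kantorovich inequality (cf. [17]):

$$
y^2+(H+1)\ell\,y(1-y)\le\frac{(H+1)^2}{4H},\qquad y\in\mathbb R,\quad \frac1H\le\ell\le1. \tag{3.12}
$$

To check it, note that the left side is affine in $\ell$, and complete the square at $\ell=1$ and $\ell=1/H$. By (2.7) and (3.4), it applies to $\ell_t$, so $E(Y^2)\le(H+1)^2/(4H)$. Applying (2.7) to the multiples of $Y$ gives

$$
\frac1{G_t}\le1-\frac{(EY)^2}{E(Y^2)}<1-\frac{4H}{(H+1)^2}=\left(\frac{H-1}{H+1}\right)^2,
$$

which contradicts (3.11).

If (3.11) fails at $t$, then $H=H_t>1$ and $G_T=G_tH>H(H+1)^2/(H-1)^2$. The logarithmic derivative of the last expression is $1/H-4/(H^2-1)$. Its minimum is therefore at $H=2+\sqrt5=\varphi^3$, where $(H+1)/(H-1)=\varphi$. Hence $G_T>\varphi^5$. □

## 4. Sharpness of the Bounds

Call a market *simple* if it has one risky asset and finitely many outcomes, the returns generate the filtration, and every $R_t$ takes both signs with positive conditional probability. A simple market is free of arbitrage. Multiplying the $R_t$ by a small positive constant makes all prices positive and does not change $L_t$, $\omega_t$, or $\lambda_t$.

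We record one consequence of (3.2). If $t<T$ and $p_k=0$ for $t<k<T$, backward induction gives

$$
\Omega_t=w_t+w_TL_t,\qquad \Lambda_t=p_tB_t+p_TB_TL_t. \tag{4.1}
$$

**Theorem 4.1.** *Fix $T\ge2$ and $S>0$. As the exit law, the rates, and the simple market satisfying (A) vary, the pairs $(z,\nu)$ are dense in the region (3.8). Consequently,*

$$
\inf\frac{\lambda_0}{E(B_\tau)}=
\begin{cases}
2/\alpha-1,&\alpha\le3,\\
-(\alpha-1)^2/(4\alpha),&\alpha\ge3.
\end{cases} \tag{4.2}
$$

*In particular, $\lambda_0<0$ occurs for every $S>\sqrt3$.*

*Proof.* It suffices to approximate an interior point $(z,\nu)$ of (3.8). Put $h=(\nu-z^2)/[z(\alpha-\alpha^{-1})]$. Being interior means that

$$
\frac1\alpha<z<1,\qquad -\frac{\alpha(1-z)}{\alpha+1}<h<\frac{\alpha(1-z)}{\alpha-1}.
$$

Hence $\pi_0=z-h/\alpha$ and $\pi_\pm=(1-\pi_0\pm h)/2$ are positive and sum to one.

Let $V$ take the values $z,\alpha z,-\alpha z$ with probabilities $\pi_0,\pi_+,\pi_-$, and set $R_0=1-V$. Let $R_1=\pm1$, with conditional mean $0$ if $V=z$ and $S/\alpha$ otherwise. Let all later returns be independent fair signs. This market is simple.

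We have $L_k=1$ for $k\ge2$. Also, $L_1=1$ if $V=z$, and $L_1=\alpha^{-2}$ otherwise. Thus

$$
L_1V^2=z^2,\qquad E(L_1V)=z(\pi_0+h/\alpha)=z^2,\qquad E(V)=z(\pi_0+\alpha h)=\nu.
$$

It follows that $E(L_1VR_0)=0$. So $a=1$ is the minimizer in (2.5) at time $0$, and $L_0=z^2$. Assumption (A) holds.

Take a constant riskless return, put $b=B_T/B_1$, and let $\tau\in\{1,T\}$ with $p_1/p_T=b^{3/2}$. As $b\to\infty$, (4.1) gives

$$
\frac{\Omega_1}{E(B_\tau^2)}\to L_1,\qquad \frac{\Lambda_1}{E(B_\tau)}\to1.
$$

Therefore $a_0\to1$, $\omega_0/E(B_\tau^2)\to z^2$, and $\lambda_0/E(B_\tau)\to E(V)=\nu$. Finally, (4.2) is the minimum of $z-\alpha z(1-z)$ over $[1/\alpha,1]$. □

This construction lets the accumulated interest grow. We now hold both the rates and the exit law fixed.

**Theorem 4.2.** *Fix the rates, the bounds $s_k$, and a nondegenerate exit law with first possible date $t$. Put*

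$$
c_0=\frac{E(B_\tau)}{E(B_\tau^2)},\qquad c_1=\frac{E(B_\tau/G_\tau)}{E(B_\tau^2/G_\tau)},\qquad
\Gamma=\frac{c_1+c_0}2-\sqrt{G_t}\,\frac{c_1-c_0}2. \tag{4.3}
$$

*(i) There are simple markets satisfying (B) in which $\lambda_0/\omega_0$ is arbitrarily close to $\Gamma$.*

*(ii) If $\tau\in\{t,T\}$, then $\lambda_0/\omega_0\ge\Gamma$ in every market satisfying (B).*

*Proof.* Write $\bar c=(c_1+c_0)/2$ and $d=(c_1-c_0)/2$.

(i) For $k<t$, let $\gamma_k=(1+s_k^2)^{-1/2}$. Take independent signs $\varepsilon_k,\eta_k$ with $E(\varepsilon_k)=\gamma_k$ and $\Pr\{\eta_k=-1\}=\delta\in[0,1/2)$. If $s_k>0$, set

$$
R_k=\eta_k(1-\gamma_k\varepsilon_k).
$$

Then $E(R_k)=(1-2\delta)(1-\gamma_k^2)$ and $E(R_k^2)=1-\gamma_k^2$, so the bound in (B) holds at $k$. If $s_k=0$, then $\varepsilon_k=1$, and we let $R_k$ be an independent fair sign.

Let $\chi=\varepsilon_0\cdots\varepsilon_{t-1}$. Given $\mathcal F_t$, let the returns $R_k$, $k\ge t$, be independent signs, with mean $0$ if $\chi=1$ and mean $s_k/\sqrt{1+s_k^2}$ if $\chi=-1$. The market satisfies (B), and it is simple for $\delta>0$.

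For $k\ge t$, the coefficients $\Omega_{k+1}$ and $\Lambda_{k+1}$ depend only on $\chi$. So $E_k(\xi_k)$ equals $1$ if $\chi=1$ and $(1+s_k^2)^{-1}$ if $\chi=-1$. By (3.2), $\Lambda_t/\Omega_t$ equals $c_0$ and $c_1$ in the two cases. Thus

$$
\Lambda_t=(\bar c-d\chi)\Omega_t.
$$

First take $\delta=0$, and put $N_k=\Omega_kX_k$. For $k<t$ we have $p_k=0$, so $E_k(N_{k+1})=N_k$ and $E_k(N_{k+1}R_k)=0$. It follows that

$$
E_k(N_{k+1}\varepsilon_k)=N_k/\gamma_k.
$$

Indeed, $\varepsilon_k=(1-R_k)/\gamma_k$ if $s_k>0$, and $\varepsilon_k=\gamma_k=1$ otherwise. Hence $E(N_t\chi)=\omega_0\sqrt{G_t}$, and

$$
\lambda_0=E(\Lambda_tX_t)=E[(\bar c-d\chi)N_t]=\omega_0\Gamma.
$$

Now let $\delta$ vary. For $k\le t$, the coefficients depend on the past only through $\varepsilon_0\cdots\varepsilon_{k-1}$. Their values are rational functions of $\delta$ whose denominators do not vanish at $0$. So $\lambda_0/\omega_0\to\Gamma$ as $\delta\downarrow0$.

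(ii) Write $\Omega(L)$ and $\Lambda(L)$ for the affine functions in (4.1), on the interval $1/H_t\le L\le1$. Their ratio $\Lambda/\Omega$ equals $c_0$ at $L=1$ and $c_1$ at $L=1/H_t$. It is the average of $1/B_t$ and $1/B_T$ with weights $w_t$ and $w_TL$, so $d\ge0$. Since no exit occurs before $t$,

$$
\lambda_0=E[\Lambda(L_t)X_t],\qquad \omega_0=E[\Omega(L_t)X_t]=E[\Omega(L_t)X_t^2]. \tag{4.4}
$$

If $d=0$, then $\Lambda=c_0\Omega$ on the whole interval, and the claim follows.

Otherwise, put $\psi=(\bar c\,\Omega-\Lambda)/d$, $\Omega_+=\Omega(1)$, and $\Omega_-=\Omega(1/H_t)$. Then $\psi(1)=\Omega_+$ and $\psi(1/H_t)=-\Omega_-$. With $q=E[\psi(L_t)X_t]/\omega_0$, we have $\lambda_0/\omega_0=\bar c-dq$. We must show that $q\le\sqrt{G_t}$, and may assume $q>1$.

Choose $a>0$ so that the numbers $y_\pm=(q\mp1)/(qa)$ satisfy $\Omega_+y_++\Omega_-y_-=\Omega_++\Omega_-$. Put $\beta=a^2(1/\Omega_++1/\Omega_-)$. Since $y_--y_+=2/(qa)$, we get

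$$
\beta\Omega_\pm(1-y_\pm)=\pm2a/q. \tag{4.5}
$$

Define

$$
F(L,y)=(1-ay)^2+\beta(1-y)\left[\Omega(L)y-\frac{q\Omega(L)-\psi(L)}{qa}\right].
$$

At the two endpoints in $L$, the bracket equals $\Omega_\pm(y-y_\pm)$. Using $1-ay_\pm=\pm1/q$ and (4.5), we find that there

$$
F=q^{-2}-(\beta\Omega_\pm-a^2)(y-y_\pm)^2\le q^{-2}.
$$

As $F$ is affine in $L$, the bound holds on the whole interval.

Substitute $L=L_t$ and $y=Y=1-X_t$. By (4.4) and the definition of $q$, the second term of $F$ has mean zero. Hence $E(1-aY)^2\le q^{-2}$, and (2.7) gives $q^2\le G_t$. □

**Corollary 4.3.** *Condition (3.11) is necessary and sufficient for $\lambda_0$ to be positive for all markets satisfying (B), all exit laws, and all rates $r_t^0\ge1$. The constant $\varphi^5$ in Theorem 3.4 cannot be increased. If $s_t=s>0$ for all $t$, the least horizon $T^*(s)$ at which $\lambda_0<0$ is possible satisfies*

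$$
\frac{5\log\varphi}{\log(1+s^2)}<T^*(s)\le\frac{5\log\varphi}{\log(1+s^2)}+2. \tag{4.6}
$$

*Proof.* Sufficiency and the left inequality in (4.6) come from Theorem 3.4. Suppose (3.11) fails at $t$. Take a constant riskless return, put $b=B_T/B_t$, and let $\tau\in\{t,T\}$ with $p_t/p_T=b^{3/2}$. Then

$$
\frac{c_1}{c_0}=\frac{H_t\sqrt b+1}{H_t+\sqrt b}\to H_t\qquad(b\to\infty).
$$

So $\Gamma<0$ for large $b$, and Theorem 4.2(i) gives a simple market with $\lambda_0<0$.

Condition (3.11) fails whenever $G_t>\varphi^2$ and $H_t>\varphi^3$. This shows that $\varphi^5$ is best possible. Choosing the least $t$ and $T-t$ with these two properties gives the right inequality in (4.6). □

**Corollary 4.4.** *For any exit law and rates such that $B_\tau$ is not constant, some simple market has $\lambda_0<0$.*

*Proof.* Let $t$ be the first possible exit date, so that $c_0<1/B_t$. As $s_t\to\infty$, we have $c_1\to1/B_t$. Fix $s_t$ so that $c_1>c_0$. Increasing $s_0$ leaves $c_0$ and $c_1$ unchanged and eventually makes $\Gamma$ negative. □

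## 5. The Case of AR(1) Returns

A negative $\lambda_0$ also occurs in the model used as an example in [5]:

$$
r_t=\mu+\rho(r_{t-1}-\mu)+\sqrt{1-\rho^2}\,\sigma y_t. \tag{5.1}
$$

Here $|\rho|<1$, and the $y_t$ are independent standard normal variables. We take $r_{-1}=\mu$ and a constant riskless return $r\ge1$. After rescaling, the excess returns are

$$
R_t=m+e_t+y_t,\qquad e_0=0,\quad e_{t+1}=\rho(e_t+y_t),\qquad m=\frac{\mu-r}{\sigma\sqrt{1-\rho^2}}. \tag{5.2}
$$

**Theorem 5.1.** *(i) If $T=2$ and $\rho\le1/2$, then $\lambda_0>0$ for every $m$, every $r\ge1$, and every exit law.*

*(ii) Let $b=r^{T-1}$ and $\kappa=2(\rho+\rho^2+\dots+\rho^{T-1})$. If*

$$
\kappa\,\frac{\sqrt b-1}{\sqrt b+1}>1, \tag{5.3}
$$

*then for every sufficiently large $m$ there is an exit law on $\{1,T\}$ with $\lambda_0<0$.*

*Proof.* (i) By Remark 2.2, we may assume $p_1>0$. Write $y=y_0$, so that $L_1=1/[1+(m+\rho y)^2]$. Suppose $\lambda_0\le0$. Lemma 3.2, with $c=0$ and $\ell_1=L_1$, gives $a_0m>1$ and $E[L_1a_0R_0(1-a_0R_0)]>0$. Hence

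$$
0<E(L_1R_0^2)<\frac{mE(L_1R_0)}{a_0m}<mE(L_1R_0),
$$

and so $E[L_1y(m+y)]<0$. But averaging over $y$ and $-y$ gives

$$
E[L_1y(m+y)]=E\left[\frac{y^2\left(1+\rho^2y^2+(1-2\rho)m^2\right)}{\left(1+(m+\rho y)^2\right)\left(1+(m-\rho y)^2\right)}\right]>0,
$$

a contradiction.

(ii) Write $O^*(m^{-j})$ for a function bounded in absolute value by $C(1+|x|)^Cm^{-j}$ for some $C$, all real $x$, and all $m\ge1$. The variable $L_t$ is a function of $e_t$, say $L_t=m^{-2(T-t)}F_t(e_t)$. We claim that

$$
F_t(x)=1-\frac{\kappa_tx}m+O^*(m^{-2}),\qquad \kappa_T=0,\quad \kappa_t=2+\rho\kappa_{t+1}. \tag{5.4}
$$

This is clear for $t=T$. Assume it for $t+1$, and put $I_j=E[F_{t+1}(\rho(x+y))y^j]$ with $y$ standard normal. Both $I_0$ and $I_2$ have the form $1-\rho\kappa_{t+1}x/m+O^*(m^{-2})$, and $I_1=O^*(m^{-1})$. By (2.5), $F_t=(I_0I_2-I_1^2)/J$, where

$$
J=\frac{(m+x)^2I_0+2(m+x)I_1+I_2}{m^2}=1+\frac{(2-\rho\kappa_{t+1})x}m+O^*(m^{-2}).
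$$

Therefore $J\cdot(F_t-1+\kappa_tx/m)=O^*(m^{-2})$. This proves (5.4) where $J\ge1/2$. Where $J<1/2$, the estimate $J-1=O^*(m^{-1})$ bounds $m$ by a fixed polynomial in $|x|$, and (5.4) follows from $0\le F_t\le m^{2T}$.

Choose the exit law on $\{1,T\}$ with $w_T/w_1=\sqrt b\,m^{2(T-1)}$. Write $y=y_0$ and $F=F_1(\rho y)$. Since $\rho\kappa_1=\kappa$, we have $F=1-\kappa y/m+O^*(m^{-2})$. By (4.1), $\Omega_1$ and $\Lambda_1$ are positive multiples of

$$
f=\frac{1+\sqrt b\,F}{E(1+\sqrt b\,F)},\qquad g=\frac{\sqrt b+F}{E(\sqrt b+F)},
$$

respectively. By (3.2), $\lambda_0$ has the sign of

$$
E(fR_0^2)-E(fR_0)E(gR_0)=E(fy^2)+mE(fy)-mE(gy)-E(fy)E(gy).
$$

As $m\to\infty$, this tends to $1-\kappa\sqrt b/(\sqrt b+1)+\kappa/(\sqrt b+1)$, which is negative by (5.3). □

*Remark 5.2.* For $T=2$, some choice of the other parameters gives $\lambda_0<0$ if and only if $\rho>1/2$. For any $r>1$ and $\rho>1/3$, condition (5.3) holds once $T$ is large. The examples in (ii) have a large standardized premium $m$ and a small probability of early exit.

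## 6. Numerical Example

Let a period be one year, and let the annual conditional Sharpe ratio be at most $0.5$. Since $1.25^{10}<\varphi^5$, we have $\lambda_0>0$ for $T\le10$, whatever the exit law and the nonnegative interest rates. For $T=11$ and $t=4$, the left side of (3.11) is about $1.021$. Thus $T^*(0.5)=11$.

Now fix the interest rate at $5\%$, and let the investor leave in year $t$ or year $30$ with equal probabilities. Table 1 gives $B_t\Gamma$, which by Theorem 4.2 is the infimum of $B_t\lambda_0/\omega_0$.

**Table 1:** Exact lower bounds for $s=0.5$, $r=1.05$, and $T=30$, rounded to three decimals.

| $t$ | $B_tc_0$ | $B_tc_1$ | $\sqrt{G_t}$ | $B_t\Gamma$ |
|---|---|---|---|---|
| 6 | 0.371 | 0.968 | 1.953 | 0.086 |
| 10 | 0.454 | 0.953 | 3.052 | −0.057 |
| 14 | 0.552 | 0.936 | 4.768 | −0.171 |
| 18 | 0.662 | 0.920 | 7.451 | −0.170 |
| 22 | 0.778 | 0.913 | 11.642 | 0.060 |

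For $t=6$ and $t=22$, no serial dependence within the Sharpe ratio bound can make $\lambda_0$ negative. For $t=10$, $14$, and $18$, there is an arbitrage-free market within the bound in which every mean-variance investor prefers zero initial wealth to any positive amount.

## 7. Conclusion

With nonnegative deterministic interest, the positivity of $\omega_0$ proved in [5] extends to $\lambda_0$, for all exit laws and rates, exactly up to a multi-period Sharpe ratio of $\sqrt3$. Under one-period bounds, it extends exactly when (3.11) holds. Beyond these limits, an investor who applies the mean-variance criterion to undiscounted exit wealth can be better off with no initial wealth. For fixed rates and one-period bounds, Theorem 4.2 gives the exact threshold when the exit law has two dates. For a fixed law with three or more dates it gives examples only, and the exact threshold in that case remains open.
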